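# Best constants in the strong invariance principle for the local empirical process with small bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varron proved clustering rates and Chung type laws for the local empirical process by strong approximation, under lower bounds on the bandwidth. We determine exactly how accurate such an approximation can be. Let $a_n\downarrow0$, $na_n\uparrow\infty$ and $na_n/\log\log n\to\infty$, with $na_n$ at most a power of $\log\log n$. The least possible almost sure value of
$$\limsup_{n\to\infty}\ \frac{\sqrt n}{\log\log n}\ \sup_{t\le a_n}|\alpha_n(t)-B_n(t)|$$
is $1/2$ when $\sqrt nB_n$ is a Kiefer process, and $1/3$ when the $B_n$ are arbitrary Brownian bridges. The main step is a coupling of a planar Poisson process of large intensity $T$ with a Brownian sheet. Beyond a power of $\log T$, its uniform error has an exponential tail of any rate below 2. No rate above 2 is possible.

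## 1 Introduction

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, with empirical distribution functions $F_n$. Put $\alpha_n(t):=\sqrt n(F_n(t)-t)$ and $L_n:=\log\log(n\vee3)$. Throughout, the bandwidths $a_n\in(0,1]$ satisfy
$$a_n\downarrow0,\qquad na_n\uparrow\infty,\qquad na_n/L_n\to\infty.\tag{1.1}$$
Mason [13] proved that the functions $g_n:=\alpha_n(a_n\cdot)/\sqrt{2a_nL_n}$ then have the Strassen ball $\mathcal S_1$ as their almost sure limit set, for the sup-norm on $[0,1]$.

Varron [17] obtained two kinds of rates in this law. First, the distance from $g_n$ to $\mathcal S_1$ is almost surely $O(1/\nabla_n)$, with $\nabla_n=L_n^{2/3}$. Second, extending work of Deheuvels [8], he identified $\liminf\nabla_n\|g_n-f\|$ for two classes of boundary points $f$ of $\mathcal S_1$. There the rate $\nabla_n=O(L_n)$ depends on $f$. Among the hypotheses of both results is
$$r_n:=\frac{na_n}{\nabla_n^2L_n}\longrightarrow\infty,\tag{1.2}$$
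which makes the error of a Gaussian approximation negligible. In a remark following his Theorem 3, Varron describes his conditions as the best that his methods allow. This raises the question of how much a different coupling could gain.

Given Brownian bridges $B_n$ on the same probability space as the sample, set
$$H_n:=\sqrt n\,\alpha_n,\qquad K_n:=\sqrt n\,B_n,\qquad D_n:=\sup_{t\le a_n}|H_n(t)-K_n(t)|.$$
We call $(K_n)$ a *Kiefer process* if its increments $K_n-K_{n-1}$, with $K_0=0$, are independent Brownian bridges. This is the structure that allows almost sure laws to be carried over from the Gaussian process to the sample.

Mason's invariance theorem [13] has precision $o(\sqrt{na_nL_n})$. Sharper bounds come from the construction of Komlós, Major and Tusnády [12]. For a single bridge its error has an exponential tail. Bretagnolle and Massart [5] obtained the rate $1/6$, and Mason and van Zwet [14] gave a local version. For a Kiefer process, Castelle and Laurent-Bonvalot [7] bound the error on $[0,a]$ by $(x+C\log(na))\log(na)$, outside an event of probability $Ce^{-cx}$. The preprint [6] states the improved typical order $(\log(na))^{3/2}$. In the opposite direction, Berthet [3] proved a lower bound in the invariance principle for the family of all small increments of $\alpha_n$.

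At the threshold of (1.2), $na_n$ is at most a power of $L_n$, while the Borel–Cantelli lemma requires $x$ of order $L_n$. Hence $x$ exceeds every power of $\log(na_n)$, and the question concerns the far tail of the coupling error. The inequality of [7] gives the order $L_n\log(na_n)$ there. We show that the optimal order is $L_n$ and we find the optimal constant. The constant turns out to depend on whether the Kiefer structure is required.

The lower bounds are short. They compare Poisson and Gaussian large deviations, an idea going back to Bártfai [2]. Most of the work lies in constructing couplings that attain them. The results are stated in §2 and proved in §3.

## 2 Main Results

In existence statements the probability space may be enlarged. We begin with Kiefer processes.

**Theorem 1.** *There is a universal constant $A$ such that the following holds under (1.1).*

*(i) For every Kiefer process, $\limsup D_n/L_n\ge1/2$ almost surely.*

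*(ii) There is a Kiefer process such that, almost surely as $n\to\infty$,*
$$D_n\le\big(\tfrac12+o(1)\big)L_n+(\log(na_n))^A.$$

If only the law of each $B_n$ is prescribed, the constant is smaller.

**Theorem 2.** *Assume (1.1).*

*(i) For every sequence of Brownian bridges, whatever their joint law, $\limsup D_n/L_n\ge1/3$ almost surely.*

*(ii) There is a sequence of Brownian bridges such that, almost surely as $n\to\infty$,*
$$D_n\le\big(\tfrac13+o(1)\big)L_n+(\log(na_n))^A.$$

**Remark 2.1.** The constants $1/2$ and $1/3$ are thus optimal and attained whenever $(\log(na_n))^A=o(L_n)$. This includes every sequence with $na_n\le L_n^{O(1)}$. We have not optimized $A$, and we claim no optimality for larger bandwidths.

The two theorems give the exact content of condition (1.2).

**Corollary.** *Assume (1.1), let $1\le\nabla_n=O(L_n)$, and suppose that $r_n\to r\in[0,\infty]$. The least possible almost sure value of*
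$$\limsup_{n\to\infty}\ \nabla_n\Big\|g_n-\frac{B_n(a_n\cdot)}{\sqrt{2a_nL_n}}\Big\|$$
*is $(8r)^{-1/2}$ over Kiefer processes, and $(18r)^{-1/2}$ over arbitrary sequences of bridges. In both cases it vanishes if and only if (1.2) holds.*

Indeed, the quantity under the limsup equals $D_n/(L_n\sqrt{2r_n})$. Along the indices with $na_n\le L_n^4$ we have $(\log(na_n))^A=o(L_n)$. Along the other indices, this term contributes $O((\log(na_n))^A(na_n)^{-3/8})=o(1)$.

**Remark 2.2.** Both obstructions can be seen without any coupling. Put $s_n:=L_n/(2na_n)$. The proof of Theorem 1(i) shows that the normalized Kiefer process visits the set $\{g:g(s_n)\le-(1-\epsilon)\sqrt{s_n}\}$ infinitely often. The function $g_n$ always stays at distance at least $(1/2-\epsilon)\sqrt{s_n}$ from that set.

Similarly, since $f(s)\le\sqrt s$ on $\mathcal S_1$, inequality (3.3) below shows that $g_n$ is infinitely often at distance at least $(1/3-\epsilon)\sqrt{s_n}$ from $\mathcal S_1$. So the clustering rate $L_n^{-2/3}$ fails if $na_n=o(L_n^{7/3})$. This last observation also follows from Kiefer's law [11].

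The upper bounds come from our third result. A *box* is a product of two intervals of the form $(u,v]$. Put $Q:=(0,1]^2$, and call the sets $Q_{s,t}:=(0,s]\times(0,t]$ *quadrants*. For an additive function $x$ of boxes and a box $U\subset Q$, write
$$\|x\|_U:=\sup_{s,t}|x(U\cap Q_{s,t})|,\qquad\|x\|:=\|x\|_Q.$$
Let $N$ be a Poisson process of intensity $T$ on $Q$, and let $X:=N-T\,\mathrm{Leb}$. Let $\gamma_T$ be the law of a white noise $W$ of intensity $T$, so that $T^{-1/2}W(Q_{s,t})$ is a standard Brownian sheet.

**Theorem 3.** *There is a universal constant $A_0\ge2$ with the following properties.*

*(i) One can couple $X$ and $W$, for each $T\ge3$, so that for every $\theta<2$ and all $T\ge T(\theta)$,*
$$\mathbb E\,e^{\theta\|X-W\|}\le\exp\big((\log T)^{A_0}\big).$$

*(ii) For every coupling and every $\theta>2$, $\ \mathbb E\,e^{\theta\|X-W\|}\ge\exp(\theta(\theta-2)T/2)$.*

*(iii) One can couple $X$, for each $T\ge3$, with a field $W^\circ$ satisfying $(1-1/T)\,\mathrm{Law}(W^\circ)\le\gamma_T$, so that for every $\theta<3$ and all $T\ge T(\theta)$,*
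$$\mathbb E\,e^{\theta\|X-W^\circ\|}\le\exp\big((\log T)^{A_0}\big).$$

## 3 Proofs

The letters $c,C$ denote positive universal constants, which may change from line to line. Let $\Phi$ be the standard normal distribution function, and let $h(u):=u\log u-u+1$.

For $z\ge-\sqrt2$, let $\Psi(z)\ge-1$ be the solution of $h(1+\Psi(z))=z^2/2$ that has the sign of $z$. Put $\Psi(z):=-1$ for $z<-\sqrt2$. Then
$$\begin{gathered}0\le\Psi(z)-z\le z^2/4\quad(z\in\mathbb R),\qquad\Psi(z)-z\le z^2/6\quad(z\ge0),\\ \Psi(z)=z+z^2/6+O(|z|^3)\quad(z\to0).\end{gathered}\tag{3.1}$$
For the first assertion, a comparison of second derivatives gives $2(\sqrt u-1)^2\le h(u)\le(u-1)^2/2$ for $u\ge1$, and the reverse inequalities for $u\le1$. The case $z<-\sqrt2$ is immediate. The second assertion is the usual comparison of the Bennett and Bernstein bounds: $h(1+v)=y$ with $v\ge0$ implies $v\le\sqrt{2y}+y/3$ (see [4, Chapter 2]). The third is Taylor's formula.

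We first deduce Theorems 1 and 2 from Theorem 3.

### 3.1 Proof of Theorem 1

*Lower bound.* Fix an integer $q\ge2$. Put $n_k:=q^k$, $L:=L_{n_k}=\log k+O(1)$ and $t_k:=L/(2n_k)$. By (1.1), $t_k\le a_{n_k}$ for large $k$.

The variables $K_{n_k}(t_k)-K_{n_{k-1}}(t_k)$ are independent centered normals with variances $(1-1/q+o(1))L/2$. The $k$-th one is below $-(1-1/q)L$ with probability $k^{-1+1/q+o(1)}$, so this happens infinitely often. Moreover $\mathbb P(K_{n_{k-1}}(t_k)>2L/\sqrt q)\le e^{-4L}$, which is summable. Since $H_{n_k}(t_k)\ge-n_kt_k=-L/2$, almost surely
$$\limsup D_n/L_n\ge\tfrac12-q^{-1}-2q^{-1/2}.$$
Letting $q\to\infty$ proves (i).

*Upper bound.* We shall couple blocks of observations in one of two ways. The first is classical.

**Fact 3.1** ([12]; see [7] for a full proof). *For each $m\ge2$ there is a Kiefer process such that $\max_{i\le m}\sup_{t\le1}|H_i(t)-K_i(t)|\le C(\log m)^2$ with probability at least $1-1/m$.*

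For the second, take $m\ge1$ and $a\le1$. Put $T:=ma$ and identify $(0,m]\times(0,a]$ with $Q$. The ordinates of the Poisson points in $(i-1,i]\times(0,a]$ form a set whose law is within total variation distance $a^2$ of that of $\{U_i\}\cap(0,a]$. Hence, outside an event of probability at most $ma^2$, we can arrange that $H_i(t)=X((0,i]\times(0,t])$ for all $i\le m$ and $t\le a$.

Given a coupling of $X$ and $W$, extend $W$ to $(0,m]\times(0,1]$ by an independent white noise. Then
$$K_i(t):=W((0,i]\times(0,t])-t\,W((0,i]\times(0,1])$$
is a Kiefer process for $i\le m$. Kolmogorov's inequality, applied to the last term, gives
$$\mathbb P\Big(\max_{i\le m}\sup_{t\le a}|H_i(t)-K_i(t)|>\|X-W\|+1\Big)\le2ma^2.\tag{3.2}$$

Now let block $j$ consist of the $U_i$ with $2^j<i\le2^{j+1}$, and put $T_j:=2^ja_{2^j}$. Call the block *narrow* if $a_{2^j}\le2^{-2j/3}$. On a narrow block use (3.2) with $m=2^j$, $a=a_{2^j}$ and a pair $(X_j,W_j)$ from Theorem 3(i). On the other blocks, where $T_j>2^{j/3}$, use Fact 3.1. Finitely many initial observations may be coupled arbitrarily. We take these couplings independent and concatenate their Gaussian increments into one Kiefer process.

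By the Borel–Cantelli lemma, almost surely for all large $j$, the maximal error within block $j$ on $[0,a_{2^j}]$ is at most $\|X_j-W_j\|+1$ if the block is narrow. Otherwise it is at most $C(\log T_j)^2$.

Let $2^J<n\le2^{J+1}$, and let $j_0$ be the largest integer with $2^{j_0}a_{2^J}\le1$. Then $j_0\to\infty$, and $0\le J-j_0\le C\log T_J$ for large $J$. By the monotonicity assumptions in (1.1), almost surely for large $n$,
$$D_n\le R_J+S_J+C(\log T_J)^3,$$
where
$$R_J:=\sup_{t\le2^{-j_0}}\big(|H_{2^{j_0}}(t)|+|K_{2^{j_0}}(t)|\big),\qquad S_J:=\sum_{\substack{j_0\le j\le J\\ j\text{ narrow}}}\|X_j-W_j\|.$$

The variable $R_J$ is bounded by 1 plus a binomial variable of mean 1 plus a supremum with uniformly Gaussian tails. So $\sup_J\mathbb Ee^{\lambda R_J}<\infty$ for every $\lambda$, and $R_J=o(\log J)$ almost surely.

For $0<\theta<2$ and large $J$, independence gives $\mathbb Ee^{\theta S_J}\le\exp(C(\log T_J)^{A_0+1})$. Hence, for each $\epsilon>0$, almost surely for large $J$,
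$$\theta S_J\le(1+\epsilon)\log J+C(\log T_J)^{A_0+1}.$$
Since $\log J\sim L_n$ and $T_J\le na_n$, assertion (ii) follows with $A=A_0+2$. $\square$

### 3.2 Proof of Theorem 2

*Lower bound.* Keep $n_k=q^k$ and $L=L_{n_k}$. Fix $b>0$, and put $t_k:=bL/n_k$ and $b':=b(1-1/q)$. The first Borel–Cantelli lemma, which needs no independence, gives $\limsup K_{n_k}(t_k)/L\le\sqrt{2b}$.

The counts $\#\{n_{k-1}<i\le n_k:U_i\le t_k\}$ are independent. The $k$-th one is within total variation distance $n_kt_k^2$ of a Poisson variable of mean $b'L$. For $y>b'$, Stirling's formula shows that it exceeds $yL$ with probability $k^{-b'h(y/b')+o(1)}$. Thus, almost surely,
$$\limsup_{k\to\infty}\frac{H_{n_k}(t_k)}{L}-\sqrt{2b}\ \ge\ b'\big(1+\Psi(\sqrt{2/b'})\big)-b-\sqrt{2b}.\tag{3.3}$$
As $q\to\infty$, the right side tends to $2(\Psi(z)-z)/z^2$ with $z=\sqrt{2/b}$. By (3.1), this tends to $1/3$ as $b\to\infty$. Since $t_k\le a_{n_k}$ eventually, (i) follows.

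*Upper bound.* For each $j$ we construct a separate Kiefer process, coupled with the first $m=2^{j+1}$ observations, and use it only for $2^j<n\le2^{j+1}$. If block $j$ is not narrow, Fact 3.1 gives $D_n\le C(\log T_j)^2$, almost surely for large $j$.

If block $j$ is narrow, take $a=a_{2^j}$ and $T=2T_j$. Construct $X_j$ from the sample as in §3.1, and then $W_j^\circ$ by Theorem 3(iii). We can write
$$\gamma_T=(1-1/T)\,\mathrm{Law}(W_j^\circ)+\pi_j/T$$
for some probability measure $\pi_j$.

Let $\xi$ be a single uniform variable, independent of everything else and common to all $j$. Put $W_j:=W_j^\circ$ if $\xi>1/T$. Otherwise draw $W_j$ independently from $\pi_j$. Then $W_j$ has law $\gamma_T$ exactly. So the construction leading to (3.2) yields Brownian bridges $B_n=K_n/\sqrt n$.

Since $T_j\to\infty$, almost surely $W_j=W_j^\circ$ for all large narrow $j$. By Theorem 3(iii) and the Borel–Cantelli lemma, for $0<\theta<3$ and $\epsilon>0$ we eventually have
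$$\theta\|X_j-W_j^\circ\|\le(1+\epsilon)\log j+(\log(2T_j))^{A_0}.$$
The probabilities in (3.2) are summable over narrow $j$, and (ii) follows. $\square$

### 3.3 Proof of Theorem 3

Assertion (ii) follows from $\|X-W\|\ge X(Q)-W(Q)\ge-T-W(Q)$.

For (i) and (iii), the plan is as follows. A small part of the process, the *pilot*, is used to select a partition of $Q$. The totals of the cells are coupled by independent quantile transforms, which have the sharp constant. The usual dyadic scheme is used inside the cells, and the partition makes its contribution negligible. The pilot may be misleading, but only with small conditional probability given the whole process. An expansion inequality and Strassen's theorem then remove this exceptional event.

We assume that $T$ is large and put $\ell:=\log T$.

#### Quantile inequalities

A variable with distribution function $F$ is the *quantile transform* of a standard normal $Z$ if it equals $F^{-1}(\Phi(Z))$. We use three published results.

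**Fact 3.2.**

*(a) If $\nu$ is Poisson with mean $\mu$, then for every integer $j\ge0$,*
$$\mathbb P(\nu<j)\le\Phi\big(\operatorname{sgn}(j-\mu)\sqrt{2\mu h(j/\mu)}\big)\le\mathbb P(\nu\le j).$$

*(b) If $y$ is a sum of independent centered variables bounded by 1, with variance $\sigma^2\ge C$, then*
$$\Big|\log\frac{\mathbb P(\pm y>u\sigma)}{1-\Phi(u)}\Big|\le\frac{C(1+u^3)}\sigma\qquad(0\le u\le c\sigma).$$

*(c) Every hypergeometric law is the law of a sum of independent Bernoulli variables.*

Part (a) is Theorem 8 of Harremoës and Tusnády [10]. It is also the Poisson limit of the binomial inequality of [1, 19]. Part (b) is due to Feller [9], and part (c) to Vatutin and Mikhailov [18].

**Lemma 3.1.** *Let $\nu$ be a Poisson, binomial or hypergeometric quantile transform of $Z$. Put $y:=\nu-\mathbb E\nu$ and $\sigma^2:=\operatorname{Var}\nu$. Then*
$$|y-\sigma Z|\le C(1+Z^2),\tag{3.4}$$
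$$|y-\sigma Z|\le C(1+y^2/\sigma^2)\quad\text{whenever }1+|y|\le c\sigma^2.\tag{3.5}$$
*In the Poisson case with mean $\mu$,*
$$|y-\mu\Psi(Z/\sqrt\mu)|\le1,\qquad\text{and hence}\qquad|y-\sqrt\mu Z|\le1+Z^2/4.\tag{3.6}$$

**Proof.** In the Poisson case, Fact 3.2(a) shows that $\nu=j$ implies $j-1\le\mu(1+\Psi(Z/\sqrt\mu))\le j+1$. With (3.1), this gives (3.6) and (3.4).

In the other cases, Fact 3.2(b) and (c) apply. The normal hazard rate is at least $c(1+|u|)$ on $[-1,\infty)$. So, for $\sigma\ge C$ and $|u|\le c\sigma$,
$$|\Phi^{-1}(\mathbb P(y\le u\sigma))-u|\le C(1+u^2)/\sigma.$$
This proves (3.4) when $1+|Z|\le c\sigma$. In general, Bernstein's inequality and the bound $\Phi(-|Z|)\ge e^{-Z^2-2}$ give $|y|\le C\sigma(1+|Z|)+C(1+Z^2)$. This proves (3.4) when $1+|Z|>c\sigma$.

Let $C_0\ge1$ be the constant in (3.4). Since $y$ is nondecreasing in $Z$, the inequality $|Z|\ge\sigma/(2C_0)$ forces $|y|\ge\sigma^2/(4C_0)-C_0$. The condition in (3.5) excludes this if $c$ is small. So $|Z|<\sigma/(2C_0)$, and (3.4) gives $|Z|\le2(|y|+C_0)/\sigma$. Substituting this in (3.4) proves (3.5). $\square$

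#### The dyadic scheme

Write $|R|:=T\,\mathrm{Leb}(R)$ for the *mass* of a box $R$. The next constructions have two versions, which differ in the *energy* assigned to a box:
$$e_R(x):=\min\Big\{\frac{x(R)^2}{|R|},\,|x(R)|\Big\}\ \ \text{(Poisson version)},\qquad e_R(x):=\frac{x(R)^2}{|R|}\ \ \text{(Gaussian version)}.$$
In both versions,
$$e_R(x+y)\le4e_R(x)+4e_R(y),\qquad e_R(\lambda x)\le\lambda^2e_R(x)\quad(|\lambda|\ge1).\tag{3.7}$$
Let $p$ be the least integer with $2^p\ge T$. For a box $U=I_0\times J_0$, let $\mathcal D(U)$ consist of the boxes $I\times J$, where each of $I,J$ is obtained from the corresponding side by at most $p$ bisections.

The scheme in the next lemma is that of [12, 16]. What we need is that its error is controlled by the energy of either process alone, up to a factor with good moments.

**Lemma 3.2.** *Let $U\subset Q$ be a box and let $0<\tau\le1$. A centered Poisson process $X$ and a white noise $W$ on $U$, both of intensity $\tau T$, can be coupled with the following properties. The total $X(U)$ is the quantile transform of $W(U)/\sqrt{\tau|U|}$. There is a variable $V\ge1$ with $\mathbb Ee^{cV}\le T^C$ such that*
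$$\|X-W\|_U\le C\ell^4\sqrt V\,\Big(1+\tau\max_{R\in\mathcal D(U)}e_R(x/\tau)\Big)^{1/2}.\tag{3.8}$$
*This holds both for $x=X$ with the Poisson energy and for $x=W$ with the Gaussian energy.*

**Proof.** Put $\mu_R:=\tau|R|$. For an interval $I$ with halves $I^-,I^+$, let $\chi_I:=1_{I^-}-1_{I^+}$. On each side of $U$ take the constant function 1 and the functions $\chi_I$ of generation less than $p$. For a tensor product $\phi$ of these, with support $R$, put $Z_\phi:=W(\phi)/\sqrt{\mu_R}$. These variables are independent standard normals.

We generate the counts by successive conditional quantile transforms.

1. Generate the Poisson count $N(U)$ from $Z_{1\otimes1}$.
2. For $J$ in increasing generation, generate $N(I_0\times J^-)$ from $Z_{1\otimes\chi_J}$, with law $\mathrm{Bin}(N(I_0\times J),1/2)$.
3. Take the intervals $I$ in increasing generation. For each, generate $N(I^-\times J_0)$ from $Z_{\chi_I\otimes1}$, with law $\mathrm{Bin}(N(I\times J_0),1/2)$. Then, for $J$ in increasing generation, generate $N(I^-\times J^-)$ from $Z_{\chi_I\otimes\chi_J}$. Its law is hypergeometric, with the known margins $N(I^\pm\times J)$ and $N(I\times J^\pm)$.

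These are the correct conditional laws, because the points of a strip $I\times J_0$, given their ordinates, choose between $I^-$ and $I^+$ by independent fair coins. Finally, place the points uniformly in the smallest boxes.

Let $s$ and $z^2$ be the values of the bracket in (3.8) for $X$ and for $W$ respectively, with $z\ge1$. Then
$$|X(R)|\le\max\{\sqrt{s\mu_R},\,s\}\quad(R\in\mathcal D(U)),\qquad|Z_\phi|\le2z.\tag{3.9}$$

*Step 1: $\sqrt s\le C\ell z$.* Each new count $\nu$ has conditional variance at most its conditional mean $m$. So (3.4) gives $|\nu-m|\le C(z\sqrt m+z^2)$, and therefore $|\sqrt\nu-\sqrt m|\le Cz$. This applies to both halves in a binomial split and to all four quarters in a hypergeometric split.

Fix a half $I'$ of $I$ and put
$$\Delta(J):=\big|\sqrt{N(I'\times J)}-\sqrt{N(I\times J)/2}\big|.$$
Then $\Delta(J_0)\le Cz$. If $J'$ is a half of $J$, the conditional mean of $N(I'\times J')$ is $\lambda N(I'\times J)$, where $\lambda:=N(I\times J')/N(I\times J)\le1$ and $0/0:=0$. Hence $\Delta(J')\le\sqrt\lambda\,\Delta(J)+Cz$. It follows that $\Delta(J)\le C\ell z$ for all $J$.

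With $r(R):=|\sqrt{N(R)}-\sqrt{\mu_R}|$, we thus have $r(U)\le Cz$ and
$$r(I_0\times J')\le\frac{r(I_0\times J)}{\sqrt2}+Cz,\qquad r(I'\times J)\le\frac{r(I\times J)}{\sqrt2}+C\ell z.$$
So $r\le C\ell z$ on $\mathcal D(U)$. Since $|X(R)|\le2r(R)\sqrt{\mu_R}+r(R)^2$, the claim follows.

*Step 2: $|X(\phi)-W(\phi)|\le C(s+z\sqrt s)$ for every $\phi$.* Let $R=I\times J$ be the support of $\phi$, put $\mu:=\mu_R$, and let $C_1$ be a large constant. If $\mu\le C_1s$, the claim follows directly from (3.9).

Suppose that $\mu>C_1s$ and $\phi=\chi_I\otimes\chi_J$. Put $\nu:=N(R)$, $u:=X(\chi_I\otimes1_J)$ and $v:=X(1_I\otimes\chi_J)$. By (3.9), the numbers $|\nu-\mu|$, $|u|$, $|v|$ and $|X(\phi)|$ are at most $4\sqrt{s\mu}$. The conditionally centered value $y$ of $N(I^-\times J^-)$ and its conditional variance $\sigma^2$ satisfy
$$4y=X(\phi)-\frac{uv}\nu,\qquad16\sigma^2=\frac{(\nu^2-u^2)(\nu^2-v^2)}{\nu^2(\nu-1)}=\mu+O(\sqrt{s\mu}).$$
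Thus $|uv|/\nu\le Cs$, $|y|\le C\sqrt{s\mu}$ and $|4\sigma-\sqrt\mu|\le C\sqrt s$. If $C_1$ is large enough, (3.5) applies and gives $|y-\sigma Z_\phi|\le Cs$. Therefore
$$|X(\phi)-W(\phi)|\le\frac{|uv|}\nu+4|y-\sigma Z_\phi|+|4\sigma-\sqrt\mu|\,|Z_\phi|\le C(s+z\sqrt s).$$
For a binomial split we have $X(\phi)=2y$ and $4\sigma^2=\nu$. For the total we have $X(\phi)=y$ and $\sigma^2=\mu$. In both cases (3.5) gives the same bound.

*Step 3.* Suppose the corner of a quadrant lies on the dyadic grid of $U$ of generation $p$. The indicator of its trace on $U$ is then a combination of at most $(p+1)^2$ functions $\phi$, with coefficients bounded by 1. Any other trace differs from one of these by at most two boxes. Each of them lies in a strip $I\times J_0$ or $I_0\times J$ of generation $p$.

There are at most $4T$ such strips, each of mass at most 1. On any box inside them, $|X|\le1+s$ by (3.9). Let $\omega_U$ be the supremum of $|W|$ over these boxes. Steps 1 and 2 give
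$$\|X-W\|_U\le C\ell^2(s+z\sqrt s)+2\omega_U\le C\ell^3\sqrt s\,(z+\omega_U)\le C\ell^4\min\{\sqrt s,z\}\,(z+\omega_U).$$
Take $V:=z^2+\omega_U^2$. The variables $z$ and $\omega_U$ are bounded by maxima of $O(T^2)$ variables with uniformly Gaussian tails, so $\mathbb Ee^{cV}\le T^C$. $\square$

#### A partition selected by a pilot

Put $M:=\lceil T\rceil$, $k:=\lceil\ell^{12}\rceil$ and $\delta:=1/k$. From now on, *grid* intervals, boxes and quadrants have their endpoints in $M^{-1}\mathbb Z$. A *mesh interval* is a grid interval of length $1/M$.

Let $\|x\|_*$ be the maximum of $|x|$ over grid quadrants. Let $\omega(x)$ be the supremum of $|x|$ over boxes having a side inside a mesh interval. Mesh rows and columns have mass at most 1, so
$$\|x\|\le\|x\|_*+2\omega(x),\qquad\mathbb Ee^{\lambda\omega(X)}+\mathbb Ee^{\lambda\omega(W)}\le C(\lambda)\,T\quad(\lambda>0).\tag{3.10}$$

Let $\mathcal R$ be the union of the families $\mathcal D(U)$ over all grid boxes $U$. It has at most $CT^6$ elements. For $S\subset Q$, let $\mathcal E_m(x;S)$ be the maximum of $\sum e_R(x)$ over families of at most $m$ disjoint boxes of $\mathcal R$ contained in $S$. Put $\mathcal E(x):=\mathcal E_{2k^2}(x;Q)$.

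A quadrant *cuts* a box if it meets the box without containing it.

**Lemma 3.3.** *In either version, each $x$ determines a partition $\mathcal P(x)$ of $Q$ into at most $4k^2$ grid boxes with the following property. Every grid quadrant cuts at most $4k$ cells, and*
$$\sum_{U\text{ cut}}\ \max_{R\in\mathcal D(U)}e_R(x)\le2\mathcal E(x)/k.$$

**Proof.** Call a grid interval $I$ *heavy* if $\mathcal E_{2k}(x;I\times(0,1])>\mathcal E(x)/k$. Starting from 0, remove successive shortest heavy intervals for as long as possible. Fewer than $k$ are removed, since $k$ of them would supply at most $2k^2$ disjoint boxes of total energy greater than $\mathcal E(x)$.

Split off the last mesh interval of each removed interval. Together with the remainder of $(0,1]$, this gives at most $2k$ intervals, each of which is a mesh interval or is not heavy. Do the same in the second coordinate, and take the product partition.

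If the grid quadrant $Q_{s,t}$ cuts a cell $I\times J$, then $s$ is interior to $I$ or $t$ is interior to $J$. A mesh interval has no interior grid point. So the cut cells lie in at most one column and one row, neither of which is heavy. Each contains at most $2k$ cells, and the bound follows. $\square$

We now define, in each version, a preliminary coupling. The letters $x,x_0,x_1$ stand for $X,X_0,X_1$ in the Poisson version, and for $W,W_0,W_1$ in the Gaussian version.

1. Construct the pilot $(X_0,W_0)$ on $Q$ by Lemma 3.2 with $\tau=\delta$.
2. Put $\hat x_0:=x_0/\delta$ and $\mathcal P:=\mathcal P(\hat x_0)$.
3. Given the pilot, construct $(X_1,W_1)$ by Lemma 3.2 with $\tau=1-\delta$, independently on the cells of $\mathcal P$.
4. Put $X:=X_0+X_1$ and $W:=W_0+W_1$.

Whatever the pilot is, $X_1$ is conditionally a centered Poisson process of intensity $(1-\delta)T$, and $W_1$ is conditionally a white noise of that intensity. Hence $X$ and $W$ have the required laws, and $x_0$ is independent of $x_1$.

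**Lemma 3.4.** *In either version there is a variable $\Lambda\ge0$ with $\mathbb Ee^{6\ell\Lambda}\le\exp(\ell^C)$, and an event $\Omega_0$ with $\mathbb P(\Omega_0\mid x)\ge1-T^{-3}$ almost surely, such that on $\Omega_0$ every grid quadrant satisfies*
$$\|X_0-W_0\|+\sum_{U\text{ cut}}\|X_1-W_1\|_U\le\Lambda.$$

**Proof.** Put $y:=x_0-\delta x$. In the Gaussian version, $y$ is a white noise of intensity $\delta(1-\delta)T$ independent of $W$, and we write $y(R)=\zeta_R\sqrt{|R|}$. In the Poisson version, given $X$, the variable $y(R)$ is a centered $\mathrm{Bin}(N(R),\delta)$ variable. There we write $y(R)=\zeta_R\sqrt{N(R)}$, with $\zeta_R:=0$ if $N(R)=0$.

In both cases, given $x$, the $\zeta_R$ of disjoint boxes are independent, and $\mathbb E(e^{\zeta_R^2/4}\mid x)\le2$. In the Poisson version this follows from Hoeffding's inequality. At most $T^{Ck^2}$ families occur in the definition of $\mathcal E$. Let $\Omega_0$ be the event that $\sum\zeta_R^2\le Ck^2\ell$ for all of them. For $C$ large, a union bound gives $\mathbb P(\Omega_0\mid x)\ge1-T^{-3}$.

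In the Gaussian version, $e_R(y)=\zeta_R^2$. In the Poisson version, $N(R)\le2|R|+e_R(X)$, and so
$$e_R(y)\le8\zeta_R^2+2|\zeta_R|\sqrt{e_R(X)}\le k^{-3}e_R(X)+(8+k^3)\zeta_R^2.$$
In either version, therefore,
$$\mathcal E(y)\le k^{-3}\mathcal E(x)+\ell^C\quad\text{on }\Omega_0.\tag{3.11}$$

Put $\hat x_1:=x_1/(1-\delta)$. Then $\hat x_0=x+ky$ and $\hat x_1=\hat x_0-y/(\delta(1-\delta))$. By (3.7), $\mathcal E(\hat x_0)\le4\mathcal E(x)+4k^2\mathcal E(y)$. Using (3.7) again, with Lemma 3.3 and (3.11), we obtain on $\Omega_0$
$$\delta\max_{R\in\mathcal D(Q)}e_R(\hat x_0)+\sum_{U\text{ cut}}\max_{R\in\mathcal D(U)}e_R(\hat x_1)\le\frac{9\,\mathcal E(\hat x_0)}k+16k^2\mathcal E(y)\le\frac{C\,\mathcal E(x)}k+\ell^C.$$

Let $V^*$ be the sum of the variables $V$ of Lemma 3.2 over the pilot and all the cells. By (3.8) and the Cauchy–Schwarz inequality, the sum in the statement is at most
$$C\ell^4\sqrt{V^*\big(\mathcal E(x)/k+\ell^C\big)}\le C\ell^{-2}\big(V^*+\mathcal E(x)\big)+\ell^C=:\Lambda.$$

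Conditional independence of the cells gives $\mathbb Ee^{cV^*}\le T^{C(4k^2+1)}$. Also $\mathbb Ee^{c\,e_R(x)}\le C$ for each $R$, by Bernstein's inequality in the Poisson version. Independence on disjoint boxes and a sum over families then give $\mathbb Ee^{c\,\mathcal E(x)}\le T^{Ck^2}$. The coefficient of $V^*+\mathcal E(x)$ in $6\ell\Lambda$ tends to zero, so the moment bound follows by Cauchy–Schwarz. $\square$

For a cell $U$, put $\mu_U:=(1-\delta)|U|$ and $Z_U:=W_1(U)/\sqrt{\mu_U}$. Given the pilot, $\Sigma:=\sum_{U\in\mathcal P}Z_U^2$ is chi-square with at most $4k^2$ degrees of freedom. Hence $\mathbb Ee^{(1-1/\ell)\Sigma/2}\le\ell^{2k^2}$.

For $1/3\le\beta\le1/2$, define
$$G_\beta:=\tfrac\beta2\,\Sigma+2\Lambda+\ell^{30},\qquad\theta_\beta:=(1-1/\ell)^2/\beta.$$
Hölder's inequality with exponents $(1-1/\ell)^{-1}$ and $\ell$ gives $\mathbb Ee^{\theta_\beta G_\beta}\le\exp(\ell^C)$.

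For a random element $Y$, put $\rho(Y):=\theta_\beta^{-1}\log\big(T^3\,\mathbb E(e^{\theta_\beta G_\beta}\mid Y)\big)$. Then
$$\mathbb P\big(G_\beta>\rho(Y)\mid Y\big)\le T^{-3},\qquad\mathbb Ee^{\theta_\beta\rho(Y)}\le\exp(\ell^C),\tag{3.12}$$
the first inequality being Markov's.

#### Proof of assertion (i)

Let $d:=M^2$. Let $\mathbf x\in\mathbb R^d$ list the values of $X$ on the mesh squares. Let $\mathbf w$ list those of $W$, rounded down to multiples of $1/d$. Their laws $P$ and $P'$ live on countable sets. The norm $\|\cdot\|_*$ makes sense for such vectors and is dominated by the sum of the absolute values of the coordinates. In particular, rounding moves a vector by at most 1.

**Lemma 3.5.** *Let $\Pi$ be $P$ or $P'$. Let $\mathcal A,\mathcal B$ be subsets of its support such that $\|u-v\|_*>3$ for all $u\in\mathcal A$ and $v\in\mathcal B$. Then*
$$1-\Pi(\mathcal A)-\Pi(\mathcal B)\ge\frac{\Pi(\mathcal A)\,\Pi(\mathcal B)}{2d}.$$

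**Proof.** For $P$, let $\partial\mathcal A$ consist of the points outside $\mathcal A$ that differ from a point of $\mathcal A$ by $\pm1$ in one coordinate. This set meets neither $\mathcal A$ nor $\mathcal B$.

Freeze all coordinates but one. The remaining count is Poisson with mean at most 1. Its probabilities satisfy $p_j\le p_{j-1}$ and $\sum_{i\ge j}p_i\le2p_j$ for $j\ge1$. If $1_{\mathcal A}$ is not constant along this line, let $j\ge1$ be the first count at which it changes value. The conditional variance of $1_{\mathcal A}$ is at most $2p_j$. One of the counts $j-1,j$ gives a point of $\partial\mathcal A$, so this variance is at most twice the conditional probability of $\partial\mathcal A$. The Efron–Stein inequality [4] now gives
$$P(\mathcal A)P(\mathcal B)\le\operatorname{Var}1_{\mathcal A}\le2d\,P(\partial\mathcal A).$$

For $P'$, take the preimages $\tilde{\mathcal A},\tilde{\mathcal B}$ under rounding. They are at $\|\cdot\|_*$-distance at least 1. After the coordinates are standardized, their Euclidean distance is at least $T^{-1/2}$. The function $f:=\min\{1,\sqrt T\operatorname{dist}(\cdot,\tilde{\mathcal A})\}$ equals 0 on $\tilde{\mathcal A}$ and 1 on $\tilde{\mathcal B}$. Its gradient vanishes almost everywhere on both sets. The Gaussian Poincaré inequality gives
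$$P'(\mathcal A)P'(\mathcal B)\le\operatorname{Var}f\le T\big(1-P'(\mathcal A)-P'(\mathcal B)\big),$$
and $T\le2d$. $\square$

Take $\beta=1/2$. By (3.6), a cell contained in a quadrant contributes at most $1+Z_U^2/4$ to the error. With Lemma 3.4, this gives $\|X-W\|_*\le G_{1/2}$ on $\Omega_0$, in both versions.

Apply (3.12) with $Y=\mathbf x$ in the Poisson version, and with $Y=\mathbf w$ in the Gaussian version. We obtain functions $\rho$ and $\rho'$ such that, with $\eta:=2T^{-3}$,
$$\begin{aligned}\mathbb P\big(\|\mathbf x-\mathbf w\|_*>\rho(\mathbf x)+1\mid\mathbf x\big)&\le\eta\quad\text{in the Poisson version},\\ \mathbb P\big(\|\mathbf x-\mathbf w\|_*>\rho'(\mathbf w)+1\mid\mathbf w\big)&\le\eta\quad\text{in the Gaussian version}.\end{aligned}\tag{3.13}$$

Call a pair $(u,v)$ *admissible* if $\|u-v\|_*\le\max\{\rho(u),\rho'(v)\}+4$. We claim that some coupling of $P$ and $P'$ is carried by admissible pairs. By Strassen's theorem [15, Theorem 11], it suffices to prove that $P(\mathcal A)+P'(\mathcal B)\le1$ whenever $\mathcal A\times\mathcal B$ contains no admissible pair.

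This is clear if both probabilities are below $1/2$. Suppose that $P'(\mathcal B)\ge1/2$, and put
$$\mathcal A':=\{v:\ \|u-v\|_*\le\rho(u)+1\text{ for some }u\in\mathcal A\}.$$
By the first line of (3.13), $P'(\mathcal A')\ge(1-\eta)P(\mathcal A)$. Each point of $\mathcal A'$ is at distance greater than 3 from each point of $\mathcal B$. Lemma 3.5 therefore gives
$$1-P'(\mathcal B)\ge\Big(1+\frac1{4d}\Big)P'(\mathcal A')\ge\Big(1+\frac1{4d}\Big)(1-\eta)\,P(\mathcal A)\ge P(\mathcal A).$$
The last step uses $d\sim T^2$ and $\eta=2T^{-3}$. If $P(\mathcal A)\ge1/2$, exchange the roles of the two spaces and use the second line of (3.13). This proves the claim.

Take such a coupling, and complete $\mathbf x$ and $\mathbf w$ to processes $X$ and $W$ by sampling from their conditional laws. Then
$$\|X-W\|\le\max\{\rho(\mathbf x),\rho'(\mathbf w)\}+5+2\omega(X)+2\omega(W).$$
The moment bounds in (3.12) involve only the marginals $P$ and $P'$. Hence $\mathbb E\exp(\theta_{1/2}\max\{\rho,\rho'\})\le2\exp(\ell^C)$. Since $\theta_{1/2}\to2$ as $T\to\infty$, Hölder's inequality and (3.10) prove (i).

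#### Proof of assertion (iii)

We use the Poisson version of the preliminary coupling. Call a cell $U$ *depleted* if $\mu_U\ge\ell^5$ and $X_1(U)\le-\mu_U/\ell$. On each depleted cell, add to $W_1$ the multiple of Lebesgue measure that makes its total equal to $X_1(U)+\xi_U$. Here the $\xi_U$ are new independent uniform variables on $[0,1]$. Denote the result by $W_1'$, and put $W':=W_0+W_1'$.

*The law of $W'$.* Condition on the pilot, and fix a cell with $\mu:=\mu_U\ge\ell^5$. The modification depends only on $W_1(U)$ and $\xi_U$. These are independent of the part of $W_1$ on $U$ that is orthogonal to the constants. So only the law of the total changes.

Its density can increase only on the intervals $[j-\mu,j-\mu+1]$, for integers $0\le j\le(1-1/\ell)\mu$. These intervals lie in the negative half-line. The increase is the Poisson probability of $j$. Since $h(1-u)\ge u^2/2+u^3/6$ for $0\le u\le1$, this probability is at most
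$$e^{-\mu h(j/\mu)}\le\exp\Big(-\frac{(j-\mu)^2}{2\mu}-\frac{\ell^2}6\Big).$$
The new density is therefore at most $1+\sqrt{2\pi T}\,e^{-\ell^2/6}$ times the Gaussian one. Multiplying over at most $4k^2$ cells and integrating over the pilot, we obtain
$$\mathrm{Law}(W')\le(1+T^{-3})\,\gamma_T.\tag{3.14}$$

*The error.* We bound $|X_1(U)-W_1'(U)|$ by means of (3.1) and (3.6). On a depleted cell it is at most 1. On any other cell there are three cases.

- If $Z_U\ge0$, it is at most $1+Z_U^2/6$.
- If $Z_U<0$ and $\mu_U<\ell^5$, it is at most $1+\sqrt{\mu_U}\,|Z_U|\le1+Z_U^2/6+\frac32\ell^5$.
- If $Z_U<0$ and $\mu_U\ge\ell^5$, then $\Psi(Z_U/\sqrt{\mu_U})\ge-2/\ell$. Hence $|Z_U|/\sqrt{\mu_U}\le C/\ell$, and the error is at most $1+(1/6+C/\ell)Z_U^2$.

On a cut cell we use $\|X_1-W_1'\|_U\le2\|X_1-W_1\|_U+1$. With Lemma 3.4, these bounds show that $\|X-W'\|_*\le G_\beta$ on $\Omega_0$, where $\beta=1/3+C/\ell$.

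Apply (3.12) with this $\beta$ and $Y=X$. Given $X$, the event $\{\|X-W'\|_*\le\rho(X)\}$ has probability at least $1-2T^{-3}$. Draw $W^\circ$ from the conditional law of $W'$ given $X$ and this event. The law of $X$ is unchanged, and (3.14) gives
$$\mathrm{Law}(W^\circ)\le\frac{1+T^{-3}}{1-2T^{-3}}\,\gamma_T\le\frac{\gamma_T}{1-1/T}.$$
Moreover, almost surely,
$$\|X-W^\circ\|\le\rho(X)+2\omega(X)+2\omega(W^\circ).$$
By the domination just proved, (3.10) also holds for $W^\circ$, up to a factor 2. Since $\theta_\beta\to3$, Hölder's inequality and (3.12) prove (iii). $\square$

## References

1. D. Alfers and H. Dinges. A normal approximation for beta and gamma tail probabilities. *Z. Wahrsch. Verw. Gebiete* 65 (1984), 399–420.
2. P. Bártfai. Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* 1 (1966), 161–168.
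3. P. Berthet. Functional Chung laws for small increments of the empirical process and a lower bound in the strong invariance principle. *Period. Math. Hungar.* 61 (2010).
4. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
5. J. Bretagnolle and P. Massart. Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* 17 (1989), 239–256.
6. N. Castelle. Improvement of two Hungarian bivariate theorems. arXiv:0906.3952.
7. N. Castelle and F. Laurent-Bonvalot. Strong approximations of bivariate uniform empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 34 (1998), 425–480.
8. P. Deheuvels. Chung type functional laws of the iterated logarithm for tail empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000), 583–616.
9. W. Feller. Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54 (1943), 361–372.
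10. P. Harremoës and G. Tusnády. Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics. arXiv:1202.1125.
11. J. Kiefer. Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1 (1972), 227–244.
12. J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32 (1975), 111–131.
13. D. M. Mason. A strong invariance theorem for the tail empirical process. *Ann. Inst. H. Poincaré Probab. Statist.* 24 (1988), 491–506.
14. D. M. Mason and W. R. van Zwet. A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* 15 (1987), 871–884.
15. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965), 423–439.
16. G. Tusnády. A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* 8 (1977), 53–55.
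17. D. Varron. Clustering rates and Chung type functional laws of the iterated logarithm for empirical and quantile processes. arXiv:1201.5521.
18. V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27 (1982), 734–743.
19. A. M. Zubkov and A. A. Serov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838.
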